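\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Comp}{\mathrm{Comp}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}

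\title{Lower Complexity Bounds for Block and Batch\\ Policy Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove lower bounds on the iteration complexity of policy optimization in discounted Markov decision processes (MDPs). They hold for every randomized method that sees the environment through exact policy evaluations, policy gradients or Bellman backups, whatever its update rule, memory or computation. When each iteration reveals the Q-function at $b$ states and the state and action spaces are large, we show that the optimal number of iterations is $\Theta\big(\frac{\abs{\cS}}{b(1-\gamma)}\log\frac1\epsilon\big)$. Hence policy mirror descent, and its block variant with uniform sampling, are optimal up to an absolute constant. Neither momentum, model learning nor adaptive sampling of states improves their worst case. We then show that the dependence on the horizon remains polynomial on MDPs of size polynomial in $1/(1-\gamma)$. There, $\tilde\Omega((1-\gamma)^{-1/2})$ exact policy gradients are necessary for constant relative accuracy, even with two actions and a strongly-convex regularizer. One pass of single-state updates solves the unregularized versions of these instances, which separates block methods from all batch methods.
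\end{abstract}

\section{Introduction}

Let $(\cS,\cA,\cP,c,\gamma)$ be a finite Markov decision process (MDP) with transition kernel $\cP$, costs $c(s,a)\in[0,1]$ and discount factor $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$ for the effective horizon. A stationary randomized policy $\pi$ induces the transition matrix $\cP^\pi(s,s')=\sum_a\pi(a|s)\cP(s'|s,a)$. Its value function and Q-function are determined by
\begin{align}\label{eq:bellman}
V^\pi(s)=\sum_{a}\pi(a|s)Q^\pi(s,a),\qquad Q^\pi(s,a)=c(s,a)+\gamma\sum_{s'}\cP(s'|s,a)V^\pi(s').
\end{align}
Let $\pi^*$ be a policy minimizing the value at all states, and $V^*=V^{\pi^*}$. Values lie in $[0,H]$. Given an initial state $s_0$, we call a random policy $\hat\pi$ \emph{$\epsilon$-optimal} if
\begin{align}\label{eq:objective}
\EE\big[V^{\hat\pi}(s_0)-V^*(s_0)\big]\le\epsilon H .
\end{align}

Policy gradient (PG) methods approach \eqref{eq:objective} by alternating between evaluating $Q^\pi$ and updating $\pi$. Batch methods do so at all states in each iteration, and block methods at only $b$ states. The standard linear convergence guarantees amount to $\cO(\frac{\abs{\cS}}{b}H\log\frac1\epsilon)$ iterations. This paper asks the following question.

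\smallskip
\emph{Can any method that uses the same first-order information converge faster, by choosing its updates or its states differently?}

\medskip
\noindent{\bf Related Literature.}
Policy iteration contracts the optimality gap by $\gamma$ per evaluation \cite{puterman}, and policy mirror descent (PMD) converges linearly as well \cite{lan,xiao,johnson}. Lan, Li and Zhao \cite{bpmd} introduced block policy mirror descent (BPMD). With uniform sampling it contracts the gap, weighted by the stationary distribution of $\pi^*$, by $1-b(1-\gamma)/\abs{\cS}$ per iteration. They asked whether other sampling schemes can outperform batch methods, and obtained an acceleration when an estimate of that distribution is supplied.

The lower bounds we know of for these rates restrict the algorithm. The closest is that of Johnson, Pike-Burke and Rebeschini \cite{johnson}, who show that the rate $\gamma^k$ cannot be improved within the PMD family. The bounds of \cite{goyal,leeryu} apply to value-based methods whose iterates stay in the span of past Bellman residuals. Other results concern one particular method \cite{fearnley,softmax,zhongye} or a restricted pattern of communication \cite{salgia,shihab}. Such restrictions matter: with access to samples, far fewer than $H$ exact products with the transition matrix suffice \cite{reuse}. Unrestricted lower bounds are known for sample complexity \cite{azar}, but they rest on statistical noise and do not apply to exact gradients.

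In convex optimization, the corresponding questions are answered by the oracle bounds of Nemirovski and Yudin \cite{ny} and their finite-sum versions \cite{lanzhou,ws}. Those arguments let each query advance one link along a hidden chain. For MDPs there are two obstacles. A policy evaluation solves a linear system, so it carries information across the whole state space at once. Moreover, an exact real answer can encode an entire sparse transition law.

\medskip
\noindent{\bf Main Contributions.}
First, we determine the iteration complexity for every block size $b$, up to an absolute constant, when the state and action spaces are large (Theorem \ref{thm:block}). It is attained by BPMD with uniform sampling and greedy updates. Taking $b=\abs{\cS}$ shows that PMD and policy iteration are optimal among all batch methods whose guarantee does not depend on the size of the MDP.

Second, we quantify the role of the size. With $\mathrm{poly}(H)$ states and at least $\mathrm{poly}(H)$ actions, every method needs $\Omega(\min\{H,\sqrt{H\log\abs{\cA}}\}/\log H)$ iterations to reach accuracy $1/2$ (Theorem \ref{thm:poly}). With two actions, $\Omega(\sqrt H/\log H)$ exact policy gradients are still necessary, with or without entropy regularization (Corollary \ref{cor:two}). In particular, no PG method has an iteration complexity polylogarithmic in $\abs{\cS}$, $\abs{\cA}$ and $H$. Table \ref{tab:summary} collects these bounds. To our knowledge, they are the first for exact policy evaluation oracles that place no restriction on the method.

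\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{||c|c|c|c||}
\hline
Block size & States & Actions & Iterations of the best method\\
\hline\hline
any $b$ & $\ge\mathrm{poly}(H/\epsilon)$ & exponentially many & $\Theta\big(\frac{\abs{\cS}}{b}H\log\frac1\epsilon\big)$\\
\hline
$\abs{\cS}$ & $\mathrm{poly}(H)$ & $\ge\mathrm{poly}(H)$ & $\Omega\big(\min\{H,\sqrt{H\log\abs{\cA}}\}/\log H\big)$\\
\hline
$\abs{\cS}$ & $\mathrm{poly}(H)$ & $2$ & $\Omega\big(\sqrt H/\log H\big)$\\
\hline
\end{tabular}
\caption{Summary of results. The last two rows hold for constant $\epsilon$. The first two use the oracle of Algorithm \ref{alg:generic}, and the last uses exact Q-functions and gradients.}
\label{tab:summary}
\end{table}

Both theorems follow from one hiding property (Proposition \ref{prop:hide}). A good action is planted among many random ones, and it can be recognized only after the next state on the optimal path is known. The proof combines several existing ideas: pointer chasing \cite{nw}, likelihood computations for adaptive queries to Gaussian matrices \cite{simchowitz}, soft covering \cite{wyner}, and hypercontractivity \cite{odonnell}. Section \ref{sec:poly} also uses random fingerprints, as in public-coin interactive proofs with small memory \cite{gkr}.

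Section \ref{sec:oracle} defines the oracle, and Section \ref{sec:hide} proves the hiding property. Sections \ref{sec:block} and \ref{sec:poly} apply it to block methods and to instances of polynomial size.

\medskip
\noindent{\bf Notation and Terminology.}
We write $[n]=\{1,\dots,n\}$. Logarithms are natural unless a base is shown. We use $\norm{\cdot}$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $e_a$ for a standard basis vector. All projections are orthogonal. The discounted state visitation measure of $\pi$ from $s_0$ is $d^\pi_{s_0}$. The letter $C$ denotes absolute constants that may change from line to line.

\section{The Block First-order Oracle}\label{sec:oracle}

We consider all methods of the form of Algorithm \ref{alg:generic}. Each choice in it may be any measurable function of the input, the earlier observations and a random seed. Observations are exact real numbers.

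\begin{algorithm}[htb]
\caption{A generic first-order method with block size $b$}
\label{alg:generic}
\begin{algorithmic}
\STATE{\textbf{Input:} $\cS$, $\cA$, $c$, $\gamma$ and $s_0$.}
\FOR{$t=1,\dots,k$}
\STATE{Choose a policy $\pi_t$, and observe the whole matrix $\cP^{\pi_t}$.}
\STATE{Choose a block $\cB_t\subseteq\cS$ with $\abs{\cB_t}\le b$, and a vector $v_t\in\RR^{\cS}$.}
\STATE{Observe $\sum_{s'}\cP(s'|s,a)v_t(s')$ for all $s\in\cB_t$ and $a\in\cA$.}
\ENDFOR
\STATE{\textbf{Output:} any policy $\hat\pi$.}
\end{algorithmic}
\end{algorithm}

The first observation determines $V^{\pi_t}$ and $d^{\pi_t}_{s_0}$, for any cost, regularizer and discount factor. With $v_t=V^{\pi_t}$, the second gives $Q^{\pi_t}$ on the block by \eqref{eq:bellman}, and hence that block of the policy gradient. Other choices of $v_t$ give Bellman backups. The class therefore contains PMD, BPMD, natural policy gradient, policy iteration and asynchronous value iteration. It also contains their variants with momentum, adaptive sampling or a learned model.

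\begin{definition}[Iteration Complexity]
Given $\abs{\cS}$, $\abs{\cA}$ and $\gamma$, let $\Comp_b(\epsilon)$ be the smallest $k$ for which some method with block size $b$ outputs an $\epsilon$-optimal policy on every MDP with these parameters.
\end{definition}

Adding unreachable states or duplicate actions shows that $\Comp_b(\epsilon)$ is nondecreasing in $\abs{\cS}$ and $\abs{\cA}$. The upper bound below is the rate of \cite{bpmd}. We include its short proof for the criterion \eqref{eq:objective}.

\begin{proposition}[Uniform Sampling]\label{prop:upper}
For $1\le b\le\abs{\cS}$ and $\epsilon\in(0,1)$, we have $\Comp_b(\epsilon)\le\big\lceil\frac{\abs{\cS}}{b}H\log\frac1\epsilon\big\rceil$.
\end{proposition}

\begin{proof}
Run BPMD with infinite stepsize. That is, draw $\cB_t$ uniformly among the sets of size $b$, and obtain $\pi_{t+1}$ by making $\pi_t$ greedy for $Q^{\pi_t}$ on $\cB_t$. Let $z_t=V^{\pi_t}-V^*\ge0$. The policy improvement theorem \cite{puterman} gives $z_{t+1}\le z_t$. For $s\in\cB_t$, we then have
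\[
V^{\pi_{t+1}}(s)\le\min_aQ^{\pi_t}(s,a)\le V^*(s)+\gamma(\cP^{\pi^*}z_t)(s).
\]
Each state lies in $\cB_t$ with probability $b/\abs{\cS}$. Hence $\norm{\EE z_{t+1}}_\infty\le(1-\frac{b}{H\abs{\cS}})\norm{\EE z_t}_\infty$, and the claim follows from $\norm{z_1}_\infty\le H$.
\end{proof}

\section{Hiding a Chain of Good Actions}\label{sec:hide}

In this section, we study a search problem on random matrices. Each matrix will later describe one state, with one row per action. The two observations in Algorithm \ref{alg:generic} will correspond to multiplying it by a vector from the left and from the right.

\subsection{The Planted Model}\label{sec:model}

Fix positive integers $M,n,K,D$, integers $A,r\ge2$, and $\beta\in(0,1]$. Set $m=rD$. We assume throughout that
\begin{align}\label{eq:standing}
M\ge8K,\qquad\log A\le m,\qquad\text{and either } r=2\text{ or }\beta=1.
\end{align}
A \emph{word} is a map $x:[D]\to[r]$. We identify it with the indicator vector in $\RR^m$ of its graph, so that $\norm{x}^2=D$. A \emph{$\beta$-copy} of a word $u$ has independent symbols, where the $z$-th symbol is set to $u(z)$ with probability $\beta$ and is drawn uniformly otherwise. Let $g_u$ be the density of a $\beta$-copy of $u$ with respect to the uniform law.

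There are $M$ \emph{groups}, each consisting of $n$ \emph{hubs}. Draw independent uniform words $u_1,\dots,u_M$. Independently of them, draw \emph{keys} $\omega_0,\dots,\omega_{K-1}$ without replacement from $\{j\in[M]:j\le M/2\}$, and draw $\omega_K$ uniformly from $\{j\in[M]:j>M/2\}$. The keys are distinct. Given the earlier keys, each key takes any particular value with probability at most $4/M$.

For $0\le\ell\le K$, we define a law $\PP_\ell$, with expectation $\EE_\ell$. Given the words and keys, each hub $h$ independently receives a matrix $X_h\in\RR^{A\times m}$ whose rows are independent uniform words, with one exception. If $h$ is in group $\omega_i$ for some $1\le i\le\ell$, then one uniformly chosen row is replaced by a $\beta$-copy of $u_{\omega_{i-1}}$. We call this row \emph{planted}, and say that $h$ \emph{points to} $\omega_{i-1}$. Finally, let
\[
G_h=X_h+D^{-1/2}W_h,
\]
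where the $W_h$ are independent standard Gaussian matrices. This noise limits the information in an exact linear measurement.

\begin{definition}[Probing Strategy]
A probing strategy knows the words and $\omega_0$, and runs for $k$ iterations. In each iteration, it first chooses a \emph{left vector} $\alpha_h\in\RR^A$ for every hub and sees all $\alpha_h^\top G_h$. It then \emph{selects} at most $b$ groups, chooses a \emph{right vector} $w_h\in\RR^m$ for every hub in them, and sees all the corresponding $G_hw_h$. At the end, it outputs a distribution $\hat p$ on $[M]$.
\end{definition}

\subsection{General Hiding Properties}

We begin with a single row seen through a projection $R$ of $\RR^m$. Let $\EE_x$ and $\EE_u$ average over a uniform word. Let $\EE_y$ average over a \emph{null row} $y$, which is a uniform word plus $N(0,I/D)$ noise. Set $B=A^{1/4}$, and define
\begin{align*}
\rho_R(u,y)&=\frac{\EE_x\big[g_u(x)\exp(-\frac D2\norm{R(y-x)}^2)\big]}{\EE_x\big[\exp(-\frac D2\norm{R(y-x)}^2)\big]},\qquad \bar\rho_R=\min\{\rho_R,B\},\\
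\psi_R(u)&=1-\EE_y\,\bar\rho_R(u,y).
\end{align*}
Here $\rho_R(u,y)$ is the likelihood ratio of the observation $Ry$ between a planted and a null row. In particular $\EE_y\rho_R(u,y)=1$, and $\psi_R(u)=\EE_y(\rho_R(u,y)-B)_+\in[0,1]$. One can view $\psi_R(u)$ as the extent to which $R$ exposes a copy of $u$. The first lemma shows that a projection of low rank exposes few words.

\begin{lemma}\label{lem:row}
The quantity $\psi_R(u)$ does not decrease when the range of $R$ is enlarged. If $R$ has rank at most $q$, then
\[
\EE_u\psi_R(u)\le(1+D)^{2\beta^2q}A^{-1/4}.
\]
\end{lemma}

\begin{proof}
If the range of $R'$ contains that of $R$, then $\rho_R=\EE_y[\rho_{R'}\mid Ry]$. The first claim follows from Jensen's inequality.

For the second claim, let $\phi$ be the density of $N(0,I/D)$ on the range of $R$, and define
\[
f_y(x)=\frac{\phi(Ry-Rx)}{\EE_{x'}\phi(Ry-Rx')}.
\]
Then $\EE_xf_y=1$ and $\rho_R(u,y)=\EE_x[g_uf_y]$. In an orthonormal basis of the range, each coordinate of $Rx$ lies in $[-\sqrt D,\sqrt D]$. Maximizing over each coordinate separately gives
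\begin{align}\label{eq:volume}
\EE_y\EE_xf_y^2=\int\frac{\EE_x\phi(t-Rx)^2}{\EE_x\phi(t-Rx)}\,dt\le\int\max_x\phi(t-Rx)\,dt\le\Big(1+\frac{2D}{\sqrt{2\pi}}\Big)^q\le(1+D)^q.
\end{align}
Next, we have
\[
\EE_u\rho_R(u,y)^2\overset{(a)}{\le}\big(\EE_xf_y^{1+\beta^2}\big)^{2/(1+\beta^2)}\overset{(b)}{\le}\big(\EE_xf_y^2\big)^{2\beta^2/(1+\beta^2)}.
\]
For $\beta=1$, $(a)$ is an equality. For $r=2$, it is Bonami's inequality $\norm{T_\beta f}_{L^2}\le\norm{f}_{L^{1+\beta^2}}$ for the noise operator $T_\beta$ on the Boolean cube \cite{odonnell}. Step $(b)$ is Jensen's inequality under the density $f_y$. The last exponent is at most $\min\{1,2\beta^2\}$. Thus \eqref{eq:volume} and Jensen's inequality in $y$ give $\EE_u\EE_y\rho_R^2\le(1+D)^{2\beta^2q}$. We conclude using $(\rho_R-B)_+\le\rho_R^2/B$.
\end{proof}

A strategy chooses its projections after seeing the words and part of the data. We therefore need estimates that are uniform in $R$.

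\begin{lemma}\label{lem:uniform}
Let $u$ be a fixed word and $y_1,\dots,y_A$ independent null rows. With suprema over all projections of $\RR^m$,
\begin{align}
\EE\sup_R\Big|\frac1A\sum_{a}\bar\rho_R(u,y_a)-(1-\psi_R(u))\Big|&\le Cm^2A^{-1/4},\label{eq:unif-rows}\\
\EE\sup_R\Big|\frac1M\sum_{j}\psi_R(u_j)-\EE_u\psi_R(u)\Big|&\le Cm^2\big(M^{-1/2}+A^{-1/4}\big).\label{eq:unif-words}
\end{align}
\end{lemma}

\begin{proof}
The projections have a $(1/A)$-net in operator norm with at most $(3A)^{m^2}$ elements. By \eqref{eq:standing}, the logarithm of this number is at most $Cm^3$.

Since $\norm{Rv}^2=v^\top Rv$, replacing $R$ by its nearest net point changes $\log\rho_R(u,y)$ by at most $(D/A)\max_x\norm{y-x}^2$. The map $t\mapsto\min\{e^t,B\}$ is $B$-Lipschitz, and $\EE_y\max_x\norm{y-x}^2\le4D+2r\le4m$. Passing to the net therefore costs at most $CBm^2/A$ in both bounds.

On the net, we apply Hoeffding's maximal inequality to variables in $[0,B]$ and in $[0,1]$, respectively. This gives $CBm^{3/2}A^{-1/2}$ for \eqref{eq:unif-rows} and $Cm^{3/2}M^{-1/2}$ for \eqref{eq:unif-words}.
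\end{proof}

The next lemma describes what adaptive measurements reveal.

\begin{lemma}\label{lem:posterior}
Under any $\PP_\ell$, condition on the words and keys. Run a deterministic strategy until a time determined by the words, the keys and the answers so far. Let $\Lambda_h$ and $R_h$ be the projections onto the spans of the left and right vectors that have been answered at hub $h$.
\begin{enumerate}
\item[(i)] Given the answers, the matrices $X_h$ are independent. The density of $X_h$ at $X'$, relative to its prior law, is proportional to
\[
\exp\Big(-\frac D2\norm{(G_h-X')R_h}^2-\frac D2\norm{\Lambda_h(G_h-X')(I-R_h)}^2\Big).
\]
\item[(ii)] For each hub, $\EE\norm{\Lambda_hW_h(I-R_h)}^2\le km$.
\end{enumerate}
\end{lemma}

\begin{proof}
Split each query into scalar measurements $\langle G_h,E\rangle$. Orthonormalize each matrix $E$ against those used earlier at the same hub, and omit it if it lies in their span. This loses no information. By rotation invariance, given all $X_h$ and the past, the next answer has law $N(\langle X_h,E\rangle,1/D)$.

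The likelihood is thus proportional to $\prod_h\exp(-\frac D2\norm{\Pi_h(G_h-X_h)}^2)$, where $\Pi_h$ projects onto the span of the measurements at $h$. We have $\Pi_hY=YR_h+\Lambda_hY(I-R_h)$, and the two terms are orthogonal. Since the prior is a product over hubs, (i) follows.

Let $\tilde\alpha_1,\tilde\alpha_2,\dots$ be the orthonormalized left vectors at $h$. Let $R^{(t)}$ project onto the span of the right vectors answered before $\tilde\alpha_t$. Then
\[
\norm{\Lambda_hW_h(I-R_h)}^2=\sum_t\norm{\tilde\alpha_t^\top W_h(I-R_h)}^2\le\sum_t\norm{\tilde\alpha_t^\top W_h(I-R^{(t)})}^2.
\]
The matrices $\tilde\alpha_tv^\top$ with $R^{(t)}v=0$ are orthogonal to all earlier measurements at $h$. Given the past, each term on the right is therefore chi-squared with at most $m$ degrees of freedom. There are at most $k$ terms, which gives (ii).
\end{proof}

Combining Lemmas \ref{lem:row}, \ref{lem:uniform} and \ref{lem:posterior}, we show that the keys must be found in order, each by a fresh search through the groups.

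\begin{proposition}[Hiding Property]\label{prop:hide}
Suppose $0\le k<\frac K2\lceil\frac M{100b}\rceil$. For an integer $q\ge1$, let
\begin{align}\label{eq:eta}
\eta=n\,\frac{(1+D)^{2\beta^2q}+m^2\sqrt{k+1}}{A^{1/4}}+\frac{nm^2}{\sqrt M}+\frac{kb}{qM}\mathbf 1_{\{k>q\}}.
\end{align}
Then every randomized probing strategy satisfies $\EE_K\,\hat p(\omega_K)\le0.08+CK^2\eta$.
\end{proposition}

\begin{proof}
By fixing the seed, we may take the strategy to be deterministic. We may also assume $\eta<1$, so that $k\le A$.

Let $\tau_0=0$. Let $\tau_\ell$ be the first iteration after $\tau_{\ell-1}$ that selects group $\omega_\ell$, with $\tau_\ell=\infty$ if there is none. Let $\cT_\ell$ consist of the words, all the keys, and the answers received before the right answers of iteration $\tau_\ell$. If $\tau_\ell=\infty$, it contains all answers. Note that $\cT_\ell$ determines $\cT_{\ell-1}$, as well as the right vectors of iteration $\tau_\ell$. Let $\delta_\ell$ be the total variation distance between the laws of $\cT_\ell$ under $\PP_\ell$ and $\PP_{\ell-1}$, and set $\delta_0=0$. The first two steps prove
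\begin{align}\label{eq:recursion}
\delta_\ell\le\delta_{\ell-1}+C\eta,\qquad1\le\ell\le K.
\end{align}

\emph{Step 1: only right vectors can expose a planted row.}
Write $u=u_{\omega_{\ell-1}}$, and let $h$ range over group $\omega_\ell$. The density of $\PP_\ell$ with respect to $\PP_{\ell-1}$ is $\prod_h\frac1A\sum_ag_u(X_{h,a})$, where $X_{h,a}$ is row $a$ of $X_h$. By Lemma \ref{lem:posterior}(i), the likelihood ratio of $\cT_\ell$ is $\prod_h\Gamma_h$, where
\[
\Gamma_h=\EE_{\ell-1}\Big[\frac1A\sum_ag_u(X_{h,a})\,\Big|\,\cT_\ell\Big].
\]
Therefore
\begin{align}\label{eq:tv}
\delta_\ell=\EE_{\ell-1}\Big(1-\prod_h\Gamma_h\Big)_+\le\EE_{\ell-1}\min\Big\{1,\sum_h(1-\Gamma_h)_+\Big\}.
\end{align}

Fix $h$ and drop it from the notation. Under $\PP_{\ell-1}$, this hub has no planted row. Let $\lambda_a$ be the conditional expectation of $g_u(X_a)$ given $\cT_\ell$ and the other rows of $X$. Then $\Gamma=\EE_{\ell-1}[\frac1A\sum_a\lambda_a\mid\cT_\ell]$.

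To compute $\lambda_a$, apply Lemma \ref{lem:posterior}(i) to the matrices $X'$ obtained from $X$ by replacing row $a$ with a word $x$. Up to an additive term independent of $x$, the first term in the exponent is $-\frac D2\norm{R(G_a-x)}^2$. Since
\[
G-X'=D^{-1/2}W+e_a(X_a-x)^\top,\qquad\norm{X_a-x}^2\le2D,
\]
the second term differs from $-\frac12\norm{\Lambda W(I-R)}^2$, which does not involve $x$, by at most
\[
\kappa_a=\sqrt2\,D\,\norm{e_a^\top\Lambda W(I-R)}+D^2\norm{\Lambda e_a}^2.
\]
It follows that
\begin{align}\label{eq:lambda}
\lambda_a\ge e^{-2\kappa_a}\rho_R(u,G_a)\ge\bar\rho_R(u,G_a)-2B\kappa_a.
\end{align}
Lemma \ref{lem:posterior}(ii), the Cauchy--Schwarz inequality and $\mathrm{rank}(\Lambda)\le k\le A$ give
\[
\EE_{\ell-1}\frac1A\sum_a\kappa_a\le\sqrt2\,D\sqrt{\frac{km}A}+\frac{D^2k}A\le3m^2\sqrt{\frac kA}.
\]
Now average \eqref{eq:lambda} over $a$ and apply \eqref{eq:unif-rows}. We obtain $(1-\Gamma_h)_+\le\psi_{R_h}(u)+\varepsilon_h$, where $\varepsilon_h\ge0$ has mean at most $Cm^2\sqrt{k+1}\,A^{-1/4}$. Substituting into \eqref{eq:tv} yields
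\begin{align}\label{eq:step1}
\delta_\ell\le\EE_{\ell-1}Z_\ell+C\eta,\qquad Z_\ell=\min\Big\{1,\sum_{h}\psi_{R_h}(u_{\omega_{\ell-1}})\Big\}.
\end{align}

\emph{Step 2: these right vectors were chosen too early.}
By the definition of $\tau_\ell$, the projections $R_h$ in \eqref{eq:step1} involve only iterations up to $\tau_{\ell-1}$. For $\ell=1$, they are zero and $Z_1=0$. For $\ell\ge2$, the variable $Z_\ell\in[0,1]$ is a function of $\cT_{\ell-1}$, and so
\[
\EE_{\ell-1}Z_\ell\le\delta_{\ell-1}+\EE_{\ell-2}Z_\ell.
\]
Under $\PP_{\ell-2}$, condition on the words, the keys $\omega_0,\dots,\omega_{\ell-2}$ and all the matrices. This fixes the whole run, while $(\omega_{\ell-1},\omega_\ell)$ still takes each value with probability at most $16/M^2$.

At most $kb/q$ groups are selected more than $q$ times during the run, and none is if $k\le q$. If $\omega_\ell$ is such a group, we use $Z_\ell\le1$. Otherwise, the monotonicity in Lemma \ref{lem:row} lets us replace each $R_h$ by its value at the end of the run. That projection is fixed by the conditioning and has rank at most $q$. Hence
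\[
\EE_{\ell-2}Z_\ell\le\frac{16kb}{qM}\mathbf 1_{\{k>q\}}+16n\,\EE\sup_{\mathrm{rank}(R)\le q}\frac1M\sum_j\psi_R(u_j)\le C\eta,
\]
by Lemma \ref{lem:row} and \eqref{eq:unif-words}. This proves \eqref{eq:recursion}, and consequently $\sum_\ell\delta_\ell\le CK^2\eta$.

\emph{Step 3: most searches are long.}
Let $t_0=\lceil M/(100b)\rceil$, and let $E_\ell$ be the event that $\tau_\ell$ is finite and $\tau_\ell-\tau_{\ell-1}<t_0$. The $t_0-1$ iterations after $\tau_{\ell-1}$ select at most $M/100$ groups. Under $\PP_{\ell-1}$, given the run and the earlier keys, $\omega_\ell$ is among them with probability at most $0.04$. The event $E_\ell$ is determined by $\cT_i$ for every $i\ge\ell$, so
\[
\PP_K(E_\ell)\le0.04+\sum_{i\ge\ell}\delta_i\le0.04+CK^2\eta.
\]
If $\tau_K\le k<Kt_0/2$, then more than half of the events $E_\ell$ occur. Markov's inequality gives $\PP_K(\tau_K<\infty)\le0.08+CK^2\eta$.

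On the event $\tau_K=\infty$, the output is a function of $\cT_K$. Therefore
\[
\EE_K\big[\hat p(\omega_K)\mathbf 1_{\{\tau_K=\infty\}}\big]\le\delta_K+\EE_{K-1}\,\hat p(\omega_K)\le\delta_K+4/M.
\]
Adding the last two bounds completes the proof.
\end{proof}

\subsection{From Matrices to Transition Kernels}\label{sec:kernel}

In the MDPs below, the matrices are drawn from $\PP_K$ and the action set is $[A]$. Each hub is a state with $m$ successors, called its \emph{leaves} and labeled by $(z,\sigma)\in[D]\times[r]$. Fix $\theta\in(0,1)$. Action $a$ at hub $h$ leads to leaf $(z,\sigma)$ with probability
\begin{align}\label{eq:kernel}
\frac{1-\theta}{D}\Big(G_h\big(a,(z,\sigma)\big)+\frac\theta{2r}\Big),
\end{align}
and the remaining probability is added to leaf $(1,1)$. We say that a leaf $(z,\sigma)$ \emph{matches} $j\in[M]$ if $u_j(z)=\sigma$.

\begin{lemma}\label{lem:kernel}
There is an event $\cE$ with
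\begin{align}\label{eq:bad}
\PP_K(\cE^c)\le4M^2nAm\,\exp\Big(-\frac{\theta^2D}{8r^2}\Big)
\end{align}
on which \eqref{eq:kernel} defines transition probabilities and the following hold.
\begin{enumerate}
\item[(i)] If $h$ does not point to $j$, every action at $h$ leads to a leaf matching $j$ with probability at most $1/r+2\theta$.
\item[(ii)] If $h$ points to $j$, its planted action does so with probability at least $\beta+(1-\beta)/r-2\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call the fraction of positions where two words coincide their \emph{agreement}. Let $\cE$ be the event that:
\begin{itemize}
\item all entries of all $D^{-1/2}W_h$ are at most $\theta/(2r)$ in absolute value;
\item if $h$ does not point to $j$, each row of $X_h$ has agreement at most $1/r+\theta$ with $u_j$;
\item if $h$ points to $j$, its planted row has agreement at least $\beta+(1-\beta)/r-\theta$ with $u_j$.
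\end{itemize}
In the second item, the rows are independent of $u_j$ given the keys. The Gaussian tail bound, Hoeffding's inequality and a union bound therefore give \eqref{eq:bad}.

On $\cE$, the numbers in \eqref{eq:kernel} sum to at most $(1-\theta)(1+\theta)\le1$. They also dominate $1-\theta$ times the uniform law on the graph of $X_{h,a}$. So the probability of matching $j$ is within $\theta$ of the agreement between $X_{h,a}$ and $u_j$.
\end{proof}

All other transitions of our MDPs will depend only on the words and $\omega_0$. There will be two absorbing states, a \emph{goal} and a \emph{trap}. Actions that we do not describe lead to the trap. The cost is $0$ at the goal and $1$ elsewhere, so that
\begin{align}\label{eq:J}
V^\pi(s_0)=H\big(1-J(\pi)\big),\qquad J(\pi)=\EE^\pi\big[\gamma^{\text{hitting time of the goal}}\big].
\end{align}

\begin{corollary}\label{cor:simulate}
Run a method with block size $b$ for $k<\frac K2\lceil\frac M{100b}\rceil$ iterations on such an MDP. Suppose that $\PP_K(\cE)\ge1/2$ and that $K^2\eta$ is below a sufficiently small absolute constant. Then
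\[
\EE_K\big[\hat\pi(\omega_K|s_0)\,\big|\,\cE\big]\le0.2.
\]
\end{corollary}

\begin{proof}
The transition law of action $a$ at hub $h$ is a known affine function of row $a$ of $G_h$, and the function is the same for all $a$. So the left vectors $\pi_t(\cdot|h)$ determine $\cP^{\pi_t}$, and one right vector at each hub in $\cB_t$ determines the second observation. Thus a probing strategy simulates the method exactly on $\cE$. It continues arbitrarily if the answers are inconsistent with every MDP. It outputs $\hat\pi(\cdot|s_0)$, with any mass outside $[M]$ moved to $1$. By Proposition \ref{prop:hide}, the mean mass on $\omega_K$ is at most $0.1$. Conditioning on $\cE$ at most doubles it.
\end{proof}

\section{Optimality of Uniform Sampling}\label{sec:block}

We now show that Proposition \ref{prop:upper} cannot be improved for any block size.

\begin{theorem}[Iteration Complexity of Block Methods]\label{thm:block}
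There is an absolute constant $C_0$ with the following property. Let $\gamma\in[1/2,1)$, $\epsilon\in(0,1/64]$ and $N=H/\epsilon$. Suppose that $\abs{\cS}\ge N^{C_0}$ and $\log\abs{\cA}\ge(N\log\abs{\cS})^6$. Then for every $1\le b\le\abs{\cS}$,
\[
\frac1{4000}\cdot\frac{\abs{\cS}}{b(1-\gamma)}\log\frac1\epsilon\ \le\ \Comp_b(\epsilon)\ \le\ \Big\lceil\frac{\abs{\cS}}{b(1-\gamma)}\log\frac1\epsilon\Big\rceil.
\]
\end{theorem}

\begin{proof}
Only the lower bound remains to be proved. Write $S=\abs{\cS}$, and let $K$ be the largest integer with $\gamma^{2K+1}\ge2\epsilon$. Then $2\le K\le N$. Since $\log(1/\gamma)\le2/H$, we also have
\begin{align}\label{eq:K}
K\ge\frac{2K+3}4\ge\frac H8\log\frac1{2\epsilon}\ge\frac H{10}\log\frac1\epsilon.
\end{align}

\emph{Parameters.} Set
\[
n=\beta=1,\quad r=q=\lceil(N\log S)^4\rceil,\quad D=r^6,\quad\theta=1/r,\quad A=S^{10r},\quad M=S-m-3.
\]
For large $C_0$, the number $r$ exceeds any prescribed constant and $r\le S^{1/100}$. Hence $M\ge S/2$, condition \eqref{eq:standing} holds, and $A\le\abs{\cA}$. The right side of \eqref{eq:bad} is at most $\exp(Cr^{5/4}-r^2/8)\le1/2$.

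Only the $M$ hubs have unknown transitions, so we may assume $b\le M$. Suppose that $k<\frac K2\lceil\frac M{100b}\rceil$, which implies $kb\le KM$. Since $(1+D)^{2q}\le S^r$ and $K\le r^{1/4}$, we obtain
\[
K^2\eta\le K^2\Big(\frac{S^r+r^{14}\sqrt{KS+1}}{S^{5r/2}}+\frac{r^{14}}{\sqrt M}+\frac Kr\Big)\le Cr^{-1/4}.
\]
Thus Corollary \ref{cor:simulate} applies.

\emph{The MDP.} The states are $s_0$, the goal, the trap, the hubs $1,\dots,M$, and one set of $m$ leaves shared by all hubs.
\begin{itemize}
\item At $s_0$, each action $j$ with $M/2<j\le M$ leads to hub $j$.
\item At a hub, the transitions are given by \eqref{eq:kernel}.
\item At a leaf that matches $j\in[M]$, action $j$ leads to hub $j$, or to the goal if $j=\omega_0$.
\end{itemize}

\emph{Values.} We work on $\cE$. Consider the policy that moves from $s_0$ to $\omega_K$ and plays the planted actions. At a leaf, it moves to the key of smallest index that the leaf matches, or to the trap if there is none. By Lemma \ref{lem:kernel}(ii), each visit to a hub decreases the index with probability at least $1-2/r$. Hence
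\begin{align}\label{eq:block-good}
J(\pi^*)\ge(1-2K/r)\gamma^{2K+1}\ge0.99\,\gamma^{2K+1}.
\end{align}

Now let $\pi$ be any policy. Call a step from a hub $h$ a \emph{shortcut} if it lands on a leaf matching a key to which $h$ does not point. By Lemma \ref{lem:kernel}(i), each step is a shortcut with probability at most $3(K+1)/r\le6K/r$. The only key that can be entered from $s_0$ is $\omega_K$. So a trajectory that reaches the goal without shortcuts visits $\omega_K,\dots,\omega_1$ in order, and arrives at time $2K+1$. Summing over the time of the first shortcut gives
\begin{align}\label{eq:block-bad}
J(\pi)\le\gamma^{2K+1}\pi(\omega_K|s_0)+\frac{6K}r\sum_{t\ge0}\gamma^t\le\gamma^{2K+1}\pi(\omega_K|s_0)+0.01\epsilon.
\end{align}

Combining \eqref{eq:block-good}, \eqref{eq:block-bad} and Corollary \ref{cor:simulate}, we get
\[
\EE_K\big[J(\pi^*)-J(\hat\pi)\,\big|\,\cE\big]\ge0.79\,\gamma^{2K+1}-0.01\epsilon>\epsilon.
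\]
By \eqref{eq:J}, the method is not $\epsilon$-optimal on some instance in $\cE$. Therefore $\Comp_b(\epsilon)\ge KM/(200b)$. The claim follows from \eqref{eq:K} and $M\ge S/2$.
\end{proof}

The two extreme block sizes give the following statement.

\begin{corollary}[BPMD and PMD Are Optimal]
Under the conditions of Theorem \ref{thm:block},
\[
\Comp_1(\epsilon)=\Theta\Big(\frac{\abs{\cS}}{1-\gamma}\log\frac1\epsilon\Big),\qquad\Comp_{\abs{\cS}}(\epsilon)=\Theta\Big(\frac1{1-\gamma}\log\frac1\epsilon\Big).
\]
\end{corollary}

\begin{remark}[\bf Instance-dependent Sampling Needs Prior Information]
The policy used in \eqref{eq:block-good} is $\epsilon$-optimal, by \eqref{eq:block-bad} and $\gamma^{2K+1}\le8\epsilon$. It never leaves a set of $K+m+3$ states, a number that is polylogarithmic in $\abs{\cS}$ for fixed $\gamma$ and $\epsilon$. This is the kind of concentration that the sampling schemes of \cite{bpmd} exploit when they are told where it lies. Theorem \ref{thm:block} shows that, in the worst case, finding it from first-order information costs as much as solving the MDP by uniform sampling.
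\end{remark}

\section{Lower Bounds for Instances of Polynomial Size}\label{sec:poly}

Theorem \ref{thm:block} uses exponentially many actions, because of the term $(1+D)^{2\beta^2q}$ in \eqref{eq:eta}. Taking $\beta$ small removes this need. The planted action then has only a slight advantage, which we amplify by counting matches over about $\beta^{-2}\log H$ steps.

The count is meaningful only if the policy aims at the same index $j$ throughout. The state cannot store $j$, since the method would then know which word to test at each hub. We instead store a short random fingerprint of $j$, and refresh it at every step.

\begin{theorem}[Dependence on the Number of Actions]\label{thm:poly}
There are absolute constants $c_0>0$ and $H_0$ such that, whenever $H\ge H_0$, $\abs{\cS}\ge H^{35}$ and $\abs{\cA}\ge H^{60}$,
\[
\Comp_{\abs{\cS}}(1/2)\ \ge\ c_0\,\frac{\min\{H,\sqrt{H\log\abs{\cA}}\}}{\log H}.
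\]
\end{theorem}

\begin{proof}
All estimates below are for sufficiently large $H$.

\emph{Parameters.} Let $A=\min\{\abs{\cA},\lfloor e^H\rfloor\}$, $r=2$ and $D=\lceil H^2\rceil$. Set
\[
\beta=\Big(\frac{\log A}H\Big)^{1/4},\quad\theta=\frac\beta{16},\quad K=q=\Big\lfloor\frac{\sqrt{H\log A}}{1000\log H}\Big\rfloor,\quad L=\Big\lceil\frac{64\log H}{\beta^2}\Big\rceil.
\]
Then $H^{-1/2}\le\beta^2\le1$ and $KL\le0.065H$. Let $\FF$ be a finite field of size $F\in[H^2,2H^2]$, and let $M=F^{13}\le A$. We identify $[M]$ with the polynomials over $\FF$ of degree at most $12$. Two distinct ones agree at a uniform point of $\FF$ with probability at most $12/F$.

\emph{The MDP.} There are \emph{gates} $(\ell,i)$ for $0\le\ell\le K$ and $i\in[M]$. We identify gate $(0,\omega_0)$ with the goal, and the other gates $(0,i)$ with the trap. Group $i$ consists of the hubs
\[
(\ell,i,t,y,\xi,\zeta),\qquad1\le\ell\le K,\quad0\le y\le t<L,\quad\xi,\zeta\in\FF.
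\]
Here $t$ counts steps, $y$ counts matches, and $(\xi,\zeta)$ is the fingerprint. Each hub has its own leaves, with transitions given by \eqref{eq:kernel}. The other transitions are as follows, where $\xi'$ is always a fresh uniform element of $\FF$.
\begin{itemize}
\item At $s_0$, action $i\in[M]$ leads to gate $(K,i)$.
\item At gate $(\ell,i)$ with $\ell\ge1$, action $j\in[M]$ leads to hub $(\ell,i,0,0,\xi',j(\xi'))$.
\item At a leaf of hub $(\ell,i,t,y,\xi,\zeta)$, consider an action $j\in[M]$ with $j(\xi)=\zeta$. Let $y'=y+1$ if the leaf matches $j$, and $y'=y$ otherwise. If $t<L-1$, the action leads to hub $(\ell,i,t+1,y',\xi',j(\xi'))$. If $t=L-1$, it leads to gate $(\ell-1,j)$ when $y'\ge(\frac12+\frac\beta4)L$, and to the trap otherwise.
\end{itemize}
Each group has $n\le KL^2F^2\le4H^6$ hubs. The number of states is $\cO(Mnm)=\cO(H^{34})$, which is at most $H^{35}$. The goal can first be reached only at time $T=1+K(2L+1)\le0.26H$. Thus $J(\pi)=\gamma^Tp(\pi)$, where $p(\pi)$ is the probability of reaching the goal and $\gamma^T\ge1-T/H\ge0.74$.

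\emph{Hiding.} Suppose that $k<K/2$. We have $(1+D)^{2\beta^2q}\le A^{1/100}$, $m\le3H^2$, $\sqrt M\ge H^{13}$ and $A\ge H^{60}$. Hence
\[
K^2\eta\le4H^8\Big(\frac{A^{1/100}+9H^{9/2}}{A^{1/4}}+\frac{9H^4}{H^{13}}\Big)\le\frac CH.
\]
Condition \eqref{eq:standing} holds, and the right side of \eqref{eq:bad} is at most $\exp(2H-H^{3/2}/8192)\le1/2$. So Corollary \ref{cor:simulate} applies.

\emph{Values.} We work on $\cE$. Consider the policy that enters gate $(K,\omega_K)$, plays the planted actions, and always chooses $j=\omega_{\ell-1}$ in layer $\ell$. By Lemma \ref{lem:kernel}(ii), each leaf it visits matches with conditional probability at least $\frac12+\frac{3\beta}8$. By the Azuma--Hoeffding inequality, it fails in a given layer with probability at most $e^{-L\beta^2/32}\le H^{-2}$. Hence $p(\pi^*)\ge0.99$.

Now start any policy at a gate $(\ell,i)$ with $i\ne\omega_\ell$. Let $j_1,\dots,j_L$ be its actions at the leaves of this layer. Reaching gate $(\ell-1,\omega_{\ell-1})$ requires $j_L=\omega_{\ell-1}$, and there are two cases.
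\begin{itemize}
\item All $j_t$ equal $\omega_{\ell-1}$. Then at least $(\frac12+\frac\beta4)L$ of the leaves must match $\omega_{\ell-1}$. The hubs of group $i$ do not point to $\omega_{\ell-1}$, so each leaf matches with conditional probability at most $\frac12+\frac\beta8$, by Lemma \ref{lem:kernel}(i). This case has probability at most $H^{-2}$.
\item For some $t$, we have $j_t\ne\omega_{\ell-1}=j_{t+1}$. Then $j_t$ and $\omega_{\ell-1}$ agree at the point $\xi'$ drawn after $j_t$ was chosen. This case has probability at most $12L/F$.
\end{itemize}
A trajectory whose first action is not $\omega_K$ can reach the goal only through such a passage in some layer. Therefore every policy satisfies
\[
p(\pi)\le\pi(\omega_K|s_0)+K\big(H^{-2}+12L/F\big)\le\pi(\omega_K|s_0)+0.01.
\]
Corollary \ref{cor:simulate} now gives
\begin{align}\label{eq:poly-gap}
\EE_K\big[p(\pi^*)-p(\hat\pi)\,\big|\,\cE\big]\ge0.78.
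\end{align}
By \eqref{eq:J}, the expected optimality gap is at least $0.74\cdot0.78\,H>H/2$ on some instance. Hence $\Comp_{\abs{\cS}}(1/2)\ge K/2$.
\end{proof}

With two actions, the oracle of Algorithm \ref{alg:generic} is too strong, since two matrices $\cP^\pi$ reveal the kernel. The lower bound nevertheless persists for the information that PG methods actually use. It also extends to the regularized problems of \cite{lan,bpmd}.

\begin{corollary}[Two Actions and Strongly-convex Regularizers]\label{cor:two}
Let $H$ be sufficiently large and $0\le\mu\le1/3$. Add $\mu\,\mathrm{KL}(\pi(\cdot|s)\,\|\,\mathrm{Unif}(\cA))$ to the cost at each state $s$. Consider a randomized method that, in each iteration, chooses a policy $\pi$ and observes its exact regularized Q-function at all states together with $d^\pi_{s_0}$. If its output is $\frac14$-optimal on all MDPs with two actions and at most $H^{100}$ states, then it uses $\Omega(\sqrt H/\log H)$ iterations.
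\end{corollary}

\begin{proof}
Let $\Delta=\lceil60\log_2H\rceil$. Take the kernel from the proof of Theorem \ref{thm:poly}, built for horizon $H/\Delta$ and $A=2^\Delta$. It has $K=\Omega(\sqrt H/\log H)$. Replace each state by a complete binary tree in which $\Delta$ successive decisions spell out an original action. Give every node the cost of the state it replaces. The new MDP has at most $H^{100}$ states. Its goal can first be reached only at time $\Delta T\le0.26H$.

A policy in the new MDP induces a policy $\pi$ in the original one. The values and visitation measures at the roots solve linear systems with matrix $I-\gamma^\Delta\cP^\pi$ or its transpose, and with known right sides. They are therefore determined by $\cP^\pi$, and so is the visitation measure inside the trees. The second observation of Algorithm \ref{alg:generic}, applied to the root values, gives the Q-function at the last level of each tree. The other levels follow by backward recursion. So each iteration is simulated by one iteration of Algorithm \ref{alg:generic}, and \eqref{eq:poly-gap} holds whenever $k<K/2$.

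It follows that the expected unregularized gap exceeds $H/2$ on some instance. The regularizer adds between $0$ and $\mu H\log2<H/4$ to every value, so the regularized gap exceeds $H/4$.
\end{proof}

\begin{remark}[\bf A Separation between Block and Batch Methods]
Apart from its two absorbing states, the MDP in Theorem \ref{thm:poly} is acyclic, and it has a topological order that does not depend on the random data. One greedy update per state, in reverse order, yields an optimal policy. This takes $\abs{\cS}$ iterations with $b=1$, and reads as many Q-values as a single batch iteration. On the same instances, every batch method reads more Q-values by a factor of $\Omega(\min\{H,\sqrt{H\log\abs{\cA}}\}/\log H)$. Block updates thus give no gain in the worst case of Theorem \ref{thm:block}, but on structured instances they can outperform all batch methods.
\end{remark}

\begin{remark}[\bf Scope of the Bounds]
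Theorem \ref{thm:block} is tight up to a constant, but requires exponentially many actions. By Proposition \ref{prop:upper}, Theorem \ref{thm:poly} is tight up to a factor $\cO(\log H)$ once $\log\abs{\cA}\ge H$. For polynomially many actions, we prove neither a matching upper bound nor the additional factor $\abs{\cS}/b$ for block methods. The exponents in the instance sizes have not been optimized.
\end{remark}

\end{document}
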